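# Superlinear Via Bounds for Steiner Tree Packing on Two Crossed Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoàng and Koch strengthen the flow formulation of Steiner tree packing by cuts that derive vias from the order of the terminals, and they ask for good lower bounds on the number of vias. We show how far such cuts can be from the truth, already for switchboxes with two crossed layers and two-terminal nets. There are routable switchboxes with $\Theta(n)$ rows, columns and nets in which every routing has $\Theta(n^{3/2})$ vias, while the LP relaxation with all cuts of this kind gives $n$. In long switchboxes with $N$ nets, $\Theta(N^2)$ vias can be necessary while the relaxation gives $O(N)$. We also construct switchboxes with side lengths $\Theta(n)$ whose optimal routings have from $\Theta(n)$ to $\Theta(n^2)$ vias as the via-cost varies. The main tool is a trade-off inequality between vias and detours for a class of switchboxes. It is tight up to a constant factor.

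## 1 Introduction

This paper is about the following special case of Steiner tree packing [5, 6]:

> *Take two copies of a complete rectangular grid graph, called* layers, *and join corresponding nodes by edges, called* vias. *Given $N$ pairs of boundary nodes, called* nets, *connect each pair by a path such that the paths are node disjoint.*

In the terminology of [6] this is switchbox routing in the node disjoint two-crossed-layer model. Throughout, *switchbox* means such an instance and *routing* means a solution. A *point* is a position in the planar grid, so it holds two nodes. In all our instances a point holds at most one terminal.

The *length* of a routing is the number of its edges other than vias. Its *detour* $X$ is the length minus the sum of the planar $\ell_1$-distances between the terminals of each net. Its number of vias is denoted by $V$. For a *via-cost* $\lambda>0$, minimizing length plus $\lambda V$ is the same as minimizing $X+\lambda V$.

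Vias have been counted in several related settings:

**Fixed geometry:** The planar course of the wires is given and only the layers are chosen. For two layers and two-terminal nets the minimum can be found in polynomial time [3].

**Topological routing:** Wires have no width, so only the order of the terminals matters. If terminals are accessible in both layers, one via per two-terminal net is enough [9].

**Knock-knee routing:** The paths are edge disjoint in one planar grid and are assigned to layers afterwards. By [10], every solvable rectangle with two-terminal nets can be wired in four layers with $O(N)$ vias. For channels, [8] obtain $O(N)$ vias in three layers.

The via cuts of [6, Section 3.2] bring topological reasoning into the integer program, and the conclusion of [6] names a good lower bound on $V$ as a way to speed up optimality proofs. The results above suggest that the quantity to be bounded is $O(N)$. We show that on two crossed layers it is not.

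- With $\Theta(n)$ rows, columns and nets, every routing may have $\Theta(n^{3/2})$ vias. The flow relaxation with *all* topological inequalities, defined in Section 2, is then too small by a factor $\Theta(\sqrt n)$ (Theorem 2).
- In a single switchbox with side lengths $\Theta(n)$, the optimal routings may have $\Theta(n^{3/2}/\sqrt\lambda)$ vias for all $1/n\le\lambda\le n$. Its shortest routings have vias at a constant fraction of all points, although $O(n)$ vias suffice (Theorem 3). For comparison, the three via-costs tested on aligned layers in [6, Table 3] change $V$ by less than 25%.
- With $\Theta(N)$ rows and $\Theta(N^2)$ columns, $\Theta(N^2)$ vias may be necessary. The relaxation is then too small by a factor $\Omega(N)$ (Theorem 4).

We are not aware of an earlier superlinear lower bound on the vias of a routable switchbox. The closest results we know are the trade-offs between area and contact cuts in [1], which concern graph embeddings with freely placed vertices.

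Several ideas are borrowed. That an odd cycle of crossings needs a via is the basis of [3]. Height functions are familiar from tilings [11]. Using a signed area fixed by the boundary values, and balancing interfaces against a boundary layer, are methods from the theory of microstructure [2, 7]. Proposition 4 is standard river routing [4]. All proofs are self-contained, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Integer programming model

### 2.1 Multicommodity flow formulation

Replace each edge by two opposite arcs, and let net $i$ have root $r_i$ and second terminal $t_i$. For two-terminal nets the formulation of [6, Section 2.2] needs one binary variable $x^i_a$ per net and arc:

$$x^i(\delta^-_v)-x^i(\delta^+_v)=\begin{cases}1&v=t_i\\-1&v=r_i\\0&\text{otherwise}\end{cases}\qquad\text{for all nets } i \text{ and nodes } v,\tag{1}$$

$$\sum_i (x^i_{vw}+x^i_{wv})\le1\qquad\text{for all edges } vw,\tag{2}$$

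$$\sum_i x^i(\delta^-_v)\le\begin{cases}0&v\text{ is a root}\\1&\text{otherwise}\end{cases}\qquad\text{for all nodes } v.\tag{3}$$

A *fractional routing* assigns to each net a convex combination of paths such that the total weight at each node is at most one. It satisfies (1)–(3) and every linear inequality that is valid for the paths of a single net.

### 2.2 Topological inequalities

The *pattern* of a switchbox is the cyclic sequence of its terminals, each with its net and layer. The *via counts* of a net are its total flow from layer 1 to layer 2 and its total flow in the opposite direction.

An inequality in the via counts is *topological* if it holds for all routings of all switchboxes with the given pattern. The crossing pair and crossing triple inequalities (20) and (21) of [6] are examples. The other via cuts of [6] concern nets with more terminals.

Let $V_{\rm LP}$ be the minimum total via flow in the LP relaxation of (1)–(3) with all topological inequalities added. If a fractional routing has the same via counts as a routing of some switchbox with the same pattern, then it satisfies all these inequalities. This is how we will bound $V_{\rm LP}$ from above.

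## 3 A trade-off inequality

### 3.1 Weaves

Let $n\ge16$ be a power of two. A *weave of order $n$* is a switchbox with at most $30n$ rows, at most $30n$ columns, and the following properties.

**Rows:** The rows are numbered upwards by consecutive integers. Rows $0,\dots,2n$ form the *core*. A *straight net* has its terminals at the two ends of a row. For $\kappa=1,\dots,n$, row $2\kappa-1$ has a straight net $E_\kappa$. A row outside the core either has a straight net or is called *spare*. The bottom and top rows are spare. The number of spare rows is $\mu$.

**Other nets:** The remaining nets are the *rising* nets $U_1,\dots,U_{3n+1}$ and the *falling* nets $D_1,\dots,D_{3n+1}$. From left to right, their terminals form the words

$$U^{2n+1}(UD)^nD^{2n+1}\ \text{ in the bottom row},\qquad U^n(UD)^nD^n\ \text{ in the top row}.$$

Each even core row has a falling terminal at its left end and a rising terminal at its right end. Within each of the two families, the indices increase from left to right along the bottom, and clockwise along the other three sides.

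**Directions:** Rising nets are directed away from the bottom row, falling nets towards it, and straight nets eastwards. No net ends west of its start.

The layers of the terminals are arbitrary.

**Theorem 1** *Every routing of a weave of order $n$ with $\mu$ spare rows satisfies*

$$V\cdot(X+\mu n)=\Omega(n^3).\tag{4}$$

The idea is that a small detour forces rising and falling paths to cross close to prescribed rows. Together with the straight nets they then form many small triangles, and each triangle needs a via. For the rest of this section we fix a routing and put $\Delta:=X+\mu n$. Note that $\Delta\ge n$.

### 3.2 Height functions

Project the directed paths to the plane. Extend each path at both ends by an arc outside the box, vertically for terminals in the bottom or top row and horizontally otherwise. A *visit* is a passage of a projected path through a point of the box. It has one incoming and one outgoing arc. A point has at most two visits, and a planar edge carries at most two arcs.

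Rising nets should go east or north, falling nets east or south, and straight nets east. Any other arc is called *wrong*. The added arcs are not wrong, and there are at most $X$ wrong arcs.

The *cells* are the unit squares with at least one corner at a point of the box. A cell between rows $y$ and $y+1$ has *level* $y$. We define functions $u,d,s$ on the cells, all zero on the bottom left cell:

- $u$ increases by one when we cross an arc of a rising net from its left to its right;
- $d$ increases by one when we cross an arc of a falling net from its right to its left;
- $s$ increases by one when we cross an arc of a straight net from its right to its left.

They are well defined by flow conservation. Let $a(y)$ be the number of rows up to $y$ that have a straight net, and let $k(y)$ be the number of even core rows up to $y$. On cells of level $y$ put

$$\delta:=s-a(y),\qquad f:=d+\delta-k(y),\qquad g:=u-\delta+k(y).$$

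All these functions change by $O(1)$ between adjacent cells, so their values are $O(n)$. We call $(f,g)$ the *image* of a cell.

Let $\Gamma$ be the lattice path from $(0,0)$ that makes $2n+1$ steps in direction $g$, then $n$ times a $g$-step followed by an $f$-step, and finally $2n+1$ steps in direction $f$. On boundary cells we have $\delta=0$. Along the bottom $(f,g)=(d,u)$, so the image traces $\Gamma$. Going clockwise along the other three sides it traces $\Gamma$ as well: the left side gives $n+1$ $g$-steps, the top gives the steps of its word, and the right side gives $n+1$ $f$-steps.

A point is *regular* if it is not in a spare row, is not incident with a wrong arc, and satisfies one of the following:

(a) It is incident with no vertical arc.

(b) It has two visits from different families (rising, falling, straight), and exactly one of them has a vertical arc.

All other points are *defects*.

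**Proposition 1** *There are $O(\Delta)$ defects. The images of the four cells around a regular point are collinear.*

*Proof:* For a point $z$ let $A(z)$ be the signed area of the quadrilateral formed by the images of its four cells, taken counterclockwise around $z$. Then $A(z)=f_xg_y-f_yg_x$, where the subscripts denote the average of the two horizontal or the two vertical differences around $z$. The sum of all $A(z)$ is the signed area enclosed by the image of the boundary. This image runs along $\Gamma$ and back, so

$$\sum_zA(z)=0.\tag{5}$$

There are $O(\Delta)$ points in spare rows or at wrong arcs, and each has $|A(z)|=O(1)$. Let $z$ be any other point. Let $n_U,n_D,n_E$ count its rising, falling and straight visits. Let $t_U$ and $t_D$ be half the numbers of vertical rising and falling arcs at $z$. Since $a+k$ increases by one across the row of $z$,

$$f_x=t_D,\quad f_y=n_D+n_E-1-t_D,\quad g_x=t_U,\quad g_y=1-n_U-n_E+t_U.$$

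Hence

$$A(z)=t_D\,(1-n_U-n_E+t_U)+t_U\,(1-n_D-n_E+t_D).\tag{6}$$

If $t_U>0$, then $n_D+n_E\le1$. So the second term is nonnegative, and it vanishes only if $n_D+n_E=1$ and $t_D=0$, which is case (b). The first term is symmetric. Thus $A(z)\ge0$, and $A(z)\ge1/4$ if $z$ is a defect. Now (5) gives the first claim.

In case (a) the four cells have at most two different images. In case (b), $f$ is constant on them if the visit with a vertical arc is rising, and $g$ is constant if it is falling. □

Write $\tau=f+g=u+d$. For $0\le\tau\le6n+2$ let $\gamma(\tau)$ be the value of $g-f$ at the unique point of $\Gamma$ with $f+g=\tau$. Put $\gamma=0$ elsewhere. Then $\gamma$ is 1-Lipschitz, and

$$F(f,g):=|g-f-\gamma(f+g)|$$

is a Lipschitz function that vanishes on $\Gamma$. We evaluate $F$ at a cell through its image, and at a point through the cell to its north-east. All these values are $O(n)$. Let $Z$ be the set of points that are defects or are incident with a vertical arc.

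**Proposition 2** $\sum_{z\in Z}F(z)=O(n\Delta)$.

*Proof:* For adjacent cells $c,c'$ let $\omega(c,c')$ be the integral of $F\,d\tau$ along the line segment from the image of $c$ to the image of $c'$. The sum of $\omega$ around a regular point is zero, because the closed curve stays on a line. Around a defect it is $O(1)$: the curve has length $O(1)$, the function $F$ varies by $O(1)$ on it, and constants integrate to zero.

Add these sums over all points in rows up to $y$. Inner steps cancel, and steps along the boundary contribute zero. Therefore the sum of $\omega$ from left to right along level $y$ is $O(\Delta)$ in absolute value. The total over all levels is $O(n\Delta)$.

Each step $(c,c')$ in this total crosses a vertical edge. There are three cases.

- The edge carries no arc. Then $\omega=0$.
- It carries a wrong arc. Then $|\omega|=O(n)$, and there are at most $X$ such edges.
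- It carries arcs, none of them wrong. Then $\tau$ increases by one or two, so $\omega\ge F(c)-O(1)$.

The sum of $F(c)$ over the edges of the third kind is thus $O(n\Delta+nX+n^2)=O(n\Delta)$. Every regular point of $Z$ is an end of such an edge, and its value of $F$ differs from $F(c)$ by $O(1)$. The defects contribute $O(n)$ each. □

### 3.3 Position of the crossings

For a path $P$ let $\Delta(P)$ be the number of its visits to defects. Then $P$ has at most $\Delta(P)$ wrong arcs, and $\sum_P\Delta(P)=O(\Delta)$.

To the right of the first arc of $U_i$ we have $u=i$. The value of $u$ to the right of the current arc does not change at a regular point. Indeed, in case (a) no arc separates the two southern cells, and in case (b) there is no other rising visit. At a defect it changes by $O(1)$. The same argument applies to $d$ on the left of $D_j$, starting from its last arc. Hence

$$|u-i|=O(1+\Delta(U_i)),\qquad |d-j|=O(1+\Delta(D_j))\tag{7}$$

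on all cells around points of $U_i$ and of $D_j$, respectively.

For integers $t,\kappa$ with $3n/8<t\le n/2$ and $3n/4\le\kappa<7n/8$, we call

$$(U_i,D_j,E_\kappa),\qquad i=2n+1+t-\kappa,\quad j=t+\kappa,$$

a *triple*. There are $n^2/64$ triples. Any two nets of a triple determine it, and each net is in at most $n/8$ triples.

In a triple, $U_i$ and $D_j$ both join the bottom row to the top row. At the bottom, $U_i$ is west of $D_j$. At the top, $U_i$ belongs to the factor $UD$ with number $i-n>n/2$, and $D_j$ to the one with number $j-n-1<n/2$. Their order is reversed, so the projected paths meet.

The *apex* of the triple is the first point of $U_i$ that lies on $D_j$. It belongs to $Z$, since otherwise both paths would come from its western neighbor. Different triples have different apexes, because a point has at most two visits.

**Proposition 3** *There is a number $b\ge1$ with $b=O(\Delta/n)$ such that at least half of the triples have the following properties. Each of the three paths has at most $b$ wrong arcs, and the apex lies within $O(b)$ rows of row $2\kappa$.*

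*Proof:* Let the apex $z$ be in row $y$, and consider the cell to its north-east. There $g-f=u-d+2k(y)-2\delta$. Moreover $i-j=2n+1-2\kappa$ and $\gamma(i+j)=\gamma(2n+1+2t)=2n+1$. Since $\gamma$ is 1-Lipschitz,

$$2|k(y)-\kappa|\le F(z)+2|u-i|+2|d-j|+2|\delta|.\tag{8}$$

We sum (8) over all triples. The first term gives $O(n\Delta)$ by Proposition 2, and the next two give $O(n\Delta)$ by (7). As $\delta$ vanishes on the left side, $|\delta|$ is at most the number of wrong arcs between rows $y$ and $y+1$. A row contains at most $30n$ apexes, so the last term gives $O(nX)$.

It follows that the average over all triples of

$$|k(y)-\kappa|+\Delta(U_i)+\Delta(D_j)+\Delta(E_\kappa)$$

is $O(\Delta/n)$. Let $b$ be one plus twice this average. For at least half of the triples the expression is at most $b$.

Take such a triple. If $b\ge n/8$, the whole box has $O(b)$ rows. Otherwise $1\le k(y)\le n$. Then $y$ is a core row and $k(y)=\lfloor y/2\rfloor+1$, which gives $|y-2\kappa|=O(b)$. □

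### 3.4 Counting triangles

*Proof of Theorem 1:* Consider a triple with the properties of Proposition 3, and let $z$ be its apex. Since $E_\kappa$ joins the left side to the right side, it shares a point $p$ with $U_i$ and a point $q$ with $D_j$. The *sides* of the triple are the parts of $U_i$ between $p$ and $z$, of $D_j$ between $z$ and $q$, and of $E_\kappa$ between $p$ and $q$.

At each of $p,q,z$ the two paths occupy different layers. Three sides cannot lie in pairwise different layers, so some side contains a via.

The points $p,q,z$ are within $O(b)$ rows of row $2\kappa$. The rising side has at most $b$ southward arcs, and the falling side has at most $b$ northward arcs. Hence both stay within $O(b)$ rows of row $2\kappa$.

We show that a fixed via lies on a side of only $O(b)$ such triples. If it belongs to a rising or falling net, its row leaves $O(b)$ choices for $\kappa$, and each determines the triple. If it belongs to $E_\kappa$, let $x$ be its column. We distinguish two cases.

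*Case 1 – the rising or the falling side meets column $x$:* It does so in one of the $O(b)$ nodes near row $2\kappa$. The net using this node determines the triple together with $E_\kappa$.

*Case 2 – neither of them meets column $x$:* Then $p$ and $q$ are both west or both east of column $x$. The via splits the straight side into two parts, and one of them ends west of its start. This part has fewer eastward than westward arcs, so it has at most $2b$ arcs. Thus $p$ or $q$ is one of the $O(b)$ points within $2b$ arcs of the via along $E_\kappa$. The other net at this point determines the triple.

Therefore $V\cdot O(b)\ge n^2/128$, which is (4). □

## 4 Results for three families of instances

Table 1 lists the instances. In Sections 4.1–4.3, $n\ge16$ and $m\le n$ are powers of two.

| Name | Rows | Columns | $N$ |
|---|---|---|---|
| $B(n,m)$ | $2n+2m+1$ | $8n+2+2n/m$ | $7n+2$ |
| $C(n)$ | $26n+5$ | $20n+2$ | $31n+2$ |
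| $L(n)$ | $n+2$ | $11n^2+4n$ | $3n$ |

Table 1: Switchbox instances

We need two wiring facts. Their proofs are in Appendix A.

**Proposition 4** *In a planar grid with $k$ rows, any $k$ nodes of the first row can be joined to any $k$ nodes of the last row, in left-to-right order, by disjoint shortest paths.*

**Proposition 5** *Consider a two-layer rectangle with $16m$ columns and $12m$ rows. Let every row have a straight net with terminals in layer 2. Let $2m$ further nets join layer-1 nodes of the bottom row to layer-1 nodes of the top row, in any order. Then there is a routing with $O(m)$ vias in which every path has length $O(m)$.*

### 4.1 Routing the core

We assemble the core from blocks. At each border between two blocks, every even row holds a rising wire in layer 1 and a falling wire in layer 2, and every odd row holds its straight net. A place where a wire enters or leaves the core vertically is a *port*.

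**Idle column:** All wires run horizontally.

**Switch column:** The same, except that every straight net changes its layer.

**Rising block:** This block has two columns. The straight nets and the falling wires run horizontally in layer 2. In each column, every rising wire that arrives from the left moves up one row in layer 1 and continues east. The uppermost wire thereby leaves the core in the first column. In the second column a new rising wire enters row 0 from below and continues east.

**Left cap:** This block has columns $x=1,\dots,2n+1$. Layer 2 is as in a rising block. In column $x$ a new rising wire comes from below in layer 1, goes up to row $2n+1-x$ and continues east. Every older rising wire moves up one row and continues east, or leaves through the top. By induction the rising wires leave column $x$ in rows $2n+1-x,\,2n+3-x,\dots$, so they finish in the even rows. There are $2n+1$ bottom ports, and $n$ top ports in the even columns.

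**Falling block and right cap:** These are the left-right mirror images of the previous two, with the layers exchanged and the roles of rising and falling wires exchanged.

```
          layer 1                  layer 2
 4  ─┘ ┌─┘ ┌───────────      ───────────┐ └─┐ └─
 3   ┌─┘ ┌─┘ o─────────      ─────────o └─┐ └─┐
 2  ─┘ ┌─┘ ┌───────────      ───────────┐ └─┐ └─
 1   ┌─┘ ┌─┘ o─────────      ─────────o └─┐ └─┐
 0  ─┘ ┌─┘ ┌───────────      ───────────┐ └─┐ └─
```

Figure 1: Two rising blocks, a switch column and two falling blocks (o marks a via)

For $p\ge4m+2$, a *period* of width $p$ consists of a switch column, $m$ rising blocks, a switch column, $m$ falling blocks and $p-4m-2$ idle columns. The core consists of the left cap, $n/m$ periods and the right cap. In the first period, the first switch column is replaced by an idle column.

This wiring has no wrong arcs and $n(2n/m-1)$ vias. It uses all nodes outside the idle columns. At the bottom and at the top of each period the ports form the word $U^mD^m$.

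In the next two sections, the side terminals of the core are the ends of these wires. The ports of the caps are extended vertically to terminals in the outermost rows. The ports of each period are joined to terminals forming the word $(UD)^m$ in the columns of that period, keeping the order within each family.

No two projected paths of one family meet, so the nets are paired as required for a weave. For $i\le2n$ the net $U_i$ starts in column $i$ and ends at the $i$-th rising terminal of the top row. The other rising nets end on the right side. Hence no rising net ends west of its start, and the same holds for falling nets by symmetry.

### 4.2 Results for bounded aspect ratio

For $B(n,m)$ take $p=4m+2$ and add $m$ spare rows below and $m$ above the core. In each period, the bottom and top terminals are in its columns $2,4,\dots,4m$. Rising terminals are in layer 1 and falling terminals in layer 2. This is a weave with $\mu=2m$, and its pattern does not depend on $m$.

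**Theorem 2** *The switchbox $B(n,m)$ is routable and has $V_{\rm LP}=n$. For $m\ge\sqrt n$ its minimum number of vias is $\Theta(n^2/m)$. If $n$ is a power of four, every routing of $B(n,\sqrt n)$ has $\Theta(n^{3/2})$ vias.*

*Proof:* (i) *A routing.* In each period join the ports to the terminals by Proposition 4, the rising wires in layer 1 and the falling wires in layer 2. Each path has length $O(m)$ outside the core. We obtain a routing with detour $X_0=O(mn)$ and $V_0=n(2n/m-1)$ vias.

(ii) *All routings.* If $\ell$ is the sum of the terminal distances, a routing uses exactly $\ell+X+V+N$ nodes. The routing in (i) leaves only $O(mn)$ nodes unused, all in the spare rows or in the single idle column. Hence every routing satisfies

$$X+V\le X_0+V_0+O(mn)=O(mn+n^2/m).\tag{9}$$

For $m\ge\sqrt n$ this gives $X+\mu n=O(mn)$, and Theorem 1 yields $V=\Omega(n^2/m)$. For $m=\sqrt n$, (9) also gives $V=O(n^{3/2})$.

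(iii) *The relaxation.* Each straight net starts in layer 2 and ends in layer 1, so $V_{\rm LP}\ge n$.

For the converse, remove the straight nets and wire the other nets in two ways. In both, the caps are unchanged, and each period consists of an idle column, $2m$ alternating rising and falling blocks, and another idle column. The first wiring starts each period with a rising block, the second with a falling block. Join ports and terminals as in (i), and give each wiring weight $1/2$.

Between the caps, the odd core rows are used in layer 1 only by rising blocks and in layer 2 only by falling blocks. Every node of these rows therefore has load at most $1/2$ there, and load zero in the idle columns.

Now send each straight net along its row. Half of its flow changes layer in the first column after the left cap, and the other half in the last column before the right cap. This is a fractional routing. Its via counts are one layer change for each straight net and none for the other nets. The routing (i) of $B(n,n)$ has the same via counts, so $V_{\rm LP}\le n$. □

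### 4.3 Results for varying via-cost

For $C(n)$ let the caps be $16n$ columns apart. Each group of 16 consecutive columns between them gets a rising terminal followed by a falling terminal, both at the bottom and at the top. Below and above the core add, going outwards, one spare row, $12n$ rows with straight nets in layer 2, and another spare row. All bottom and top terminals are in layer 1. This is a weave with $\mu=4$.

**Theorem 3** *For every via-cost $\lambda>0$, every optimal routing of $C(n)$ has*

$$V=\begin{cases}\Theta(n^2)&\text{if }\lambda\le1/n,\\ \Theta(n^{3/2}/\sqrt\lambda)&\text{if }1/n\le\lambda\le n,\\ \Theta(n)&\text{if }\lambda\ge n.\end{cases}$$

*Moreover, every routing of minimum length has $\Theta(n^2)$ vias.*

*Proof:* For any power of two $m\le n$, wire the core with $p=16m$. Let the falling wires change between layers 2 and 1 in the two inner spare rows. Below and above each period, apply Proposition 5 to $12m$ of the added rows with straight nets, joining the port columns to the terminal columns. Elsewhere outside the core, rising and falling wires run vertically in layer 1 and straight nets run horizontally in layer 2.

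Each of the $2n/m$ rectangles adds $O(m)$ vias and $O(m^2)$ detour. So $C(n)$ has a routing with

$$X=O(mn),\qquad V=O(n^2/m).\tag{10}$$

By Theorem 1, every routing has $V(X+n)=\Omega(n^3)$.

*Case $1/n\le\lambda\le n$:* Choose $m$ within a factor two of $\sqrt{\lambda n}$. By (10) an optimal routing has $X+\lambda V=O(n^{3/2}\sqrt\lambda)$. This is the upper bound on $V$. It also gives $X+n=O(n^{3/2}\sqrt\lambda)$, and hence the lower bound.

*Case $\lambda\le1/n$, or minimum length:* Comparison with $m=1$ gives $X=O(n)$, so $V=\Omega(n^2)$. The box has only $O(n^2)$ vias.

*Case $\lambda\ge n$:* Comparison with $m=n$ gives $V=O(n)$. Since always $X=O(n^2)$, we also have $V=\Omega(n)$. □

By (10), inequality (4) is tight up to a constant factor on the single instance $C(n)$, for detours of every order from $n$ to $n^2$.

### 4.4 Results for long switchboxes

The switchbox $L(n)$ has rows $1,\dots,h$ with $h=n+2$. It consists of $n$ columns, a *middle zone* made of $n$ stretches of $11n+2$ columns, and $n$ further columns.

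There are $2n$ *long nets*. Half of them join the two ends of rows $3,\dots,h$ in layer 2. For $i=1,\dots,n$, another one joins the $i$-th node from the left to the $i$-th node from the right in row 1 of layer 1. Each stretch also has a *short net* with terminals in layer 2, in row 1 of its first column and in row $h$ of its column $7n+2$.

**Theorem 4** *For every integer $n\ge9$, the switchbox $L(n)$ has a routing with $2n^2$ vias, every routing has at least $(n-8)(n-2)/4$ vias, and $V_{\rm LP}\le2n$.*

*Proof:* (i) *A routing.* Outside the middle zone, connect the long nets of layer 1 to rows $3,\dots,h$ by nested L-shaped wires, and run those of layer 2 horizontally. In the middle zone all wires run eastwards. In each column one wire may make a *move* to an adjacent unoccupied node of that column.

In the first column of a stretch, its short net $P$ goes up to row 2. Then we perform steps $r=1,\dots,n$. Before step $r$, rows $r$ and $r+1$ contain only $P$, which is in row $r+1$ of layer 2. Row $r+2$ contains a wire $P_1$ in layer 1 and a wire $P_2$ in layer 2. The step has seven moves:

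- $P_1$ moves down twice;
- $P$ moves to layer 1 and then up;
- $P_2$ moves down twice;
- $P$ returns to layer 2.

After step $n$, the net $P$ is in row $h$ and ends in the next column. The remaining $4n$ columns move the long nets up by two rows, from the top down. Each stretch uses $2n$ vias.

(ii) *The lower bound.* In any routing, the long nets use all but at most four nodes of each column of the middle zone. Applying this to its first and last column shows that $n'\ge n-8$ short nets stay inside the zone. Delete their vias. If there are $V'$ of them, we obtain $n'+V'$ *pieces*. Each column meets at most four pieces.

Let a piece $Q$ meet $\rho(Q)$ rows, and let $S$ be the part of the box formed by the columns it meets. Each long net contains a subpath within $S$ from the first to the last column of $S$. At least $2n-h=h-4$ of these subpaths start in the layer of $Q$.

Extend $Q$ within its layer, vertically from a lowest node to row 1 and from a highest node to row $h$. This adds $h-\rho(Q)$ nodes. By planarity, each subpath that stays in this layer uses one of the added nodes. So the long nets have at least $\rho(Q)-4$ vias in $S$.

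Summing over all pieces counts each via of a long net at most four times. The pieces of each short net cover all $h$ rows. Thus

$$n'h\le\sum_Q\rho(Q)\le4(n'+V')+4(V-V'),$$

which gives $V\ge n'(h-4)/4\ge(n-8)(n-2)/4$.

(iii) *The relaxation.* Replace the seven columns of step $r$ as follows. In the first two, $P_1$ moves down as before. In the first, $P$ moves down to row $r$. In the second, half of $P$ and half of $P_2$ move to row $r+1$. In the third, these halves move on to rows $r+2$ and $r$, respectively. The other halves do the same in the fourth and fifth columns.

All node loads are at most one, and the step has the same outcome as in (i) without using a via. For $r=1$ only, let $P$ go to layer 1 and back in the last two columns. In this fractional routing the long nets have no vias, and each short net has one in each direction.

The same via counts occur in a switchbox with the same pattern and $2n+3$ rows. Place the long nets of layer 1 in rows $2,\dots,n+1$ and those of layer 2 in rows $n+3,\dots,2n+2$. Run each short net vertically, changing layers in rows $n+2$ and $2n+3$. Hence $V_{\rm LP}\le2n$. □

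## 5 Conclusion and outlook

On two crossed layers, lack of space can force far more vias than the order of the terminals does. No further family of topological inequalities can close the resulting gap of the flow relaxation. A via bound that is good in the worst case has to combine crossings with geometry, as (4) does. Theorem 3 also shows that minimizing length first and vias afterwards can cost a factor $\Theta(n)$ in vias, whichever shortest routing is chosen.

These are asymptotic worst-case statements. They do not conflict with the success of the cuts of [6] on benchmark instances, and the constant in (4) is too small for direct use in a solver.

Several questions remain. For side lengths $O(n)$, the worst-case minimum number of vias lies between $\Omega(n^{3/2})$ and $O(n^2)$. What is the right exponent? Do $O(N^2)$ vias suffice for every routable switchbox? Our instances use both layers for horizontal wires. Can a superlinear number of vias also be necessary on two aligned layers? Finally, the signed area (6) is a local quantity whose sum is fixed by the terminals. Can it be turned into cutting planes that help in practice?

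## A Proofs of the wiring facts

*Proof of Proposition 4:* Let the given nodes be in columns $a_1<\dots<a_k$ of row 1 and $b_1<\dots<b_k$ of row $k$. Path $t$ goes up in column $a_t$, horizontally to column $b_t$, and up again. Its horizontal part is in row $t$ if $b_t\le a_t$, and in row $k+1-t$ otherwise.

Let $s<t$, and suppose both paths are of the first kind. Column $a_t$ is to the right of path $s$. The rest of path $t$ lies above row $s$ and to the right of column $b_s$, so the paths are disjoint. Two paths of the second kind are symmetric. Two paths of different kinds have disjoint column ranges. □

*Proof of Proposition 5:* Divide the rows, from the bottom, into four bands of $2m$, $4m$, $4m$ and $2m$ rows. Call the two middle bands $I$ and $J$. By Proposition 4, applied to layer 1 of the outer bands, we may assume that the $2m$ wires enter $I$ in the first $2m$ columns and leave $J$ in the last $2m$ columns. We proceed from left to right. Wires that are not mentioned run horizontally.

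1. In $2m$ columns, the wires turn east into the lower half of $I$ by nested L-shapes in layer 1.
2. In one column, the straight nets of $J$ change to layer 1.
3. In $4m$ columns, the straight nets of $I$ move to layer 2 of $J$, by Proposition 4 with rows and columns exchanged. Layer 2 of $I$ is now free.
4. Each of the $2m$ wires gets a column of its own. There it changes to layer 2, goes up to its target row in the upper half of $I$, and returns to layer 1. The target rows, read from the top, follow the required left-to-right order.
5. In $4m+1$ columns, steps 3 and 2 are undone.
6. In the last $2m$ columns, the wires turn north by nested L-shapes and cross $J$ in layer 1.

This needs $14m+2\le16m$ columns and $12m$ vias, and every path has length $O(m)$. □
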